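\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof that a three-person deterministic graphical game\\
may have no stationary Nash equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c} found a three-person deterministic graphical game
on seven positions without Nash equilibria in pure stationary strategies.
They showed that independently mixed strategies do not restore existence for the Markovian evaluation,
nor, under additional conditions on the payoffs, for the a priori evaluation.
We prove all three statements together in less than a page,
without a normal form, formulas for limit distributions, or derivatives.
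For the a priori evaluation the proof needs only one of the three original numerical conditions.
We also show that, for this game structure, our ordinal conditions are necessary for the absence of pure equilibria
and that, given them, the remaining numerical condition is necessary for the absence of a priori equilibria.
\end{abstract}

\section{Introduction}
\label{s-intro}

Nash's theorem~\cite{Nas51} provides every finite game with an equilibrium (an NE) in mixed strategies.
When a game is played on a directed graph, one would like an NE of a more special kind,
in which the decision at each position is made locally.
We consider this problem for {\em deterministic graphical multi-person (DGMP) games},
the $n$-person version of the games of Washburn~\cite{Was90}.
An NE in pure stationary strategies exists if the graph is acyclic, by backward induction~\cite{Gal53,Kuh53},
and also if there are just two players~\cite{BG03}.
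In general it need not exist, as Gurvich and Oudalov~\cite{GO14} showed by an example with four players.

Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}~\cite{BGMOV} reduced the number of players to three.
They proved that their game has no NE
\begin{enumerate}[(i)]
\item in pure stationary strategies;
\item in independently mixed strategies, for the Markovian evaluation;
\item in independently mixed strategies, for the a priori evaluation,
if the payoffs satisfy further conditions, three of which are numerical.
\end{enumerate}
These are, respectively, Proposition~1, Theorem~1, and Theorem~2 of~\cite{BGMOV}.\footnote{Statements
of~\cite{BGMOV} and~\cite{GN24} are numbered as in the arXiv versions.}
Each has its own proof there. The first inspects the sixteen entries of the normal form.
The second computes the limit distribution of a Markov chain and then treats six cases, one of them with three subcases.
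The third derives first-order conditions from sixteen partial derivatives and refutes them
through five observations and eight claims.
The example is recalled in the later papers~\cite{BGM25,BGLNP24,GN24}; we know of no shorter published proof of (i)--(iii).

\medskip

In this note we obtain (i)--(iii) from one argument, organized around the single decision of player~$3$.
If this player never leaves the cycle, then the best outcome of player~$2$ is unattainable.
If player~$3$ is certain to leave it sooner or later, then player~$2$ can force that outcome,
which is also the worst one for player~$1$.
In each situation, one deviation per player gives a contradiction, and this already proves (i) and (ii).
Only the a priori evaluation allows something in between.
There a domination argument shows that an equilibrium play cannot enter the cycle at all.

The game is that of~\cite{BGMOV}, and the theorem below covers all the payoffs allowed there.
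No result of that paper is assumed; the ideas taken from it and from other work are listed in Remark~\ref{r-credit}.
Two of the three numerical conditions in (iii) turn out to be superfluous.

\medskip

Section~\ref{s-def} fixes the terminology and Section~\ref{s-example} describes the game.
The theorem and its complete proof are in Section~\ref{s-proof}.
Section~\ref{s-exact} states two converses, which are verified in the Appendix and play no role in that proof.
Section~\ref{s-open} mentions questions that we leave untouched.

\section{Basic definitions}
\label{s-def}

A {\em DGMP game structure} is a finite digraph, whose vertices and arcs are called {\em positions} and {\em moves},
together with an initial position $v_0$ and an assignment of a player to every position that has a move.
The remaining positions are {\em terminals}.
A {\em play} is a walk from $v_0$ that either ends at a terminal or is infinite.
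Its {\em outcome} is that terminal in the former case, and a special outcome $c$ in the latter.
A {\em game} is obtained by giving each player $i$ a real {\em payoff} $u_i(a)$ for each outcome~$a$.

A {\em pure (stationary) strategy} selects one move at each position of the player.
An {\em independently mixed strategy} selects a probability distribution on the moves at each such position.
A {\em profile} consists of one strategy per player, and it generates a random play in one of two ways.
Under the {\em Markovian evaluation}, a fresh move is drawn at every visit to a position.
Under the {\em a priori evaluation}~\cite{BGY13}, one move per position is drawn in advance and is used at all visits.
All draws are independent. On pure profiles the two evaluations agree.

A profile is an {\em NE}, within a given class of strategies, if no player can increase his/her expected payoff
by switching alone to another strategy of the class. Adding a constant to $u_i$ does not affect this notion.

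Under the a priori evaluation, a player in effect draws a pure strategy.
His/her expected payoff is thus a weighted average of the payoffs of the pure strategies against the opponents' play.
In an NE none of these exceeds the average, so we have the standard support property (cf.~\cite{Nas51}):
\begin{itemize}
\item[($S$):] In an NE for the a priori evaluation, every pure strategy drawn with positive probability is a best response.
\end{itemize}

\section{Main example}
\label{s-example}

The game structure of~\cite{BGMOV} is shown in Figure~\ref{f-game}. Its only cycle passes through $w$ and $z$.
A profile is a point $(\alpha,\beta,\gamma,\delta)\in[0,1]^4$, where player~$1$ chooses $\alpha$,
player~$2$ chooses $(\beta,\gamma)$, and player~$3$ chooses $\delta$.
The pure profiles are the points of $\{0,1\}^4$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[baseline=(current bounding box.center),>=stealth,
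  place/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node[place] (v0) at (0,2) {$v_0$};
\node[place] (v) at (2.4,2) {$v$};
\node[place] (w) at (2.4,0) {$w$};
\node[place] (z) at (0,0) {$z$};
\node (a1) at (4,2) {$a_1$};
\node (a2) at (4,0) {$a_2$};
\node (a3) at (-1.6,0) {$a_3$};
\draw[->] (v0) -- node[above] {$\alpha$} (v);
\draw[->] (v0) -- (z);
\draw[->] (v) -- node[right] {$\beta$} (w);
\draw[->] (v) -- (a1);
\draw[->] (w) to[bend right=20] node[above] {$\gamma$} (z);
\draw[->] (w) -- (a2);
\draw[->] (z) to[bend right=20] node[below] {$\delta$} (w);
\draw[->] (z) -- (a3);
\end{tikzpicture}
\qquad
\begin{tabular}{c|c|ll}
position & player & \multicolumn{2}{c}{moves (probabilities)}\\
\hline
$v_0$ & $1$ & $v$ $(\alpha)$ & $z$ $(1-\alpha)$\\
$v$ & $2$ & $w$ $(\beta)$ & $a_1$ $(1-\beta)$\\
$w$ & $2$ & $z$ $(\gamma)$ & $a_2$ $(1-\gamma)$\\
$z$ & $3$ & $w$ $(\delta)$ & $a_3$ $(1-\delta)$
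\end{tabular}
\caption{The game structure, with initial position $v_0$ and terminals $a_1,a_2,a_3$.}
\label{f-game}
\end{figure}

We consider the payoffs ordered as follows:
\begin{gather}
\min\{u_1(a_2),u_1(c)\} > u_1(a_1) > u_1(a_3)\,,\label{e1}\\
u_2(a_3) > u_2(a_1) > u_2(a_2) > u_2(c)\,,\label{e2}\\
u_3(c) > u_3(a_3) > u_3(a_2)\,.\label{e3}
\end{gather}
Throughout, we normalize $u_1(a_3)=u_2(c)=0$ and write $m=\min\{u_1(a_2),u_1(c)\}$.
For the a priori evaluation we will also need the condition
\begin{equation}\label{e4}
\frac{u_1(a_1)}{m}+\frac{u_2(a_1)}{u_2(a_3)}<1\,.
\end{equation}
For instance, all four conditions hold when the payoffs of players $1$, $2$, $3$ at $(a_1,a_2,a_3,c)$ are
$(1,3,0,3)$, $(2,1,4,0)$, and $(0,0,1,2)$, respectively.

\begin{remark}
All payoffs admitted in Proposition~1 and Theorems~1 and~2 of~\cite{BGMOV} satisfy \eqref{e1}--\eqref{e3}.
In Theorem~2 of that paper $m=u_1(c)$, so its condition~(6) is our~\eqref{e4}.
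Its other two numerical conditions, numbered (4) and~(5) there, are not required here.
\end{remark}

\section{NE-freeness in pure and independently mixed strategies}
\label{s-proof}

\begin{theorem}\label{t-main}
If the payoffs satisfy \eqref{e1}--\eqref{e3}, then the game of Figure~\ref{f-game} has no NE
\begin{enumerate}[(i)]
\item in pure stationary strategies;
\item in independently mixed strategies, for the Markovian evaluation;
\item in independently mixed strategies, for the a priori evaluation, provided that \eqref{e4} also holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s=(\alpha,\beta,\gamma,\delta)$ be an NE of one of the three kinds.
Cases 1 and 2 use only pure deviations, and between them they cover (i) and (ii).

\medskip
\noindent{\bf Case 1: $\delta=1$.}
The move from $z$ is always to $w$.
Hence, wherever the play enters the cycle, its outcome has the same distribution $L$ on $\{a_2,c\}$.
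So $s$ yields a mixture of $a_1$ and $L$.
Player~$1$ strictly prefers $L$ to $a_1$ and can secure $L$ by $\alpha=0$. Therefore $s$ yields $L$,
and player~$2$ gets at most $u_2(a_2)$.
By $(\beta,\gamma)=(0,0)$, player~$2$ would get $\alpha u_2(a_1)+(1-\alpha)u_2(a_2)$.
In view of~\eqref{e2}, it follows that $\alpha=0$ and that $s$ yields $a_2$ almost surely.
But then the first move is to $z$, and player~$3$ gains by moving to~$a_3$.

\medskip
\noindent{\bf Case 2: $\delta=0$, or $\delta<1$ and the evaluation is Markovian.}
By $(\beta,\gamma)=(1,1)$, player~$2$ can obtain his/her unique best outcome $a_3$ almost surely.
So $s$ yields $a_3$ almost surely.
This is the unique worst outcome of player~$1$, so switching to $\alpha=1$ must still yield $a_3$ almost surely.
Hence $\beta=\gamma=1$. But then player~$3$ gains by $\delta=1$, which replaces $a_3$ with~$c$.

\medskip
\noindent{\bf Case 3: $0<\delta<1$ and the evaluation is a priori.}
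By ($S$), player~$3$ is indifferent between the two moves from $z$.
Suppose that the play enters the cycle with positive probability.
Then $\gamma<1$, since for $\gamma=1$ player~$3$ would be choosing between $c$ and $a_3$.
Next, $\alpha\beta=0$. Otherwise player~$2$ draws the pure strategy $(1,0)$ with probability $\beta(1-\gamma)>0$,
contrary to ($S$): the strategy $(0,0)$ is strictly better,
as it turns $a_2$ into $a_1$ when the first move is to $v$ and changes nothing else.

Thus the cycle is entered only by the move $(v_0,z)$, and $\alpha<1$.
The play visits $w$ with probability $(1-\alpha)\delta>0$, and only when the move $(z,w)$ has been drawn.
So at $w$ player~$2$ is choosing between $a_2$ and $c$, which gives $\gamma=0$.
Now player~$3$ is choosing between $a_3$ and $a_2$, and is not indifferent.

Consequently, the play almost surely avoids the cycle: $\alpha=1$, $\beta=0$, and the outcome is $a_1$.
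Player~$1$ would get at least $\delta m$ by $\alpha=0$, and
player~$2$ would get $(1-\delta)u_2(a_3)$ by $(\beta,\gamma)=(1,1)$.
Since neither of them gains,
\[
1=\delta+(1-\delta)\le \frac{u_1(a_1)}{m}+\frac{u_2(a_1)}{u_2(a_3)}\,,
\]
which contradicts~\eqref{e4}.
\end{proof}

\begin{remark}\label{r-credit}
The deviations in Cases 1 and 2 occur, in essence, in~\cite[Appendix~B]{BGMOV}.
The saving comes from the order in which we apply them: each one restricts the outcome enough for the next to work.
The last paragraph of Case 3 is the computation that ends the proof of Claim~6 in~\cite[Appendix~C]{BGMOV};
the two paragraphs before it, with Cases 1 and 2, replace the rest of that appendix.
The presence of dominated strategies of player~$2$ is noted in~\cite[Remark~2]{BGMOV},
with the warning that they cannot just be deleted.
We compare $(1,0)$ with $(0,0)$ only when $\alpha>0$, where the comparison is strict.
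Finally, the conflict between players $2$ and $3$ on the cycle is the one behind the two-person game
without a subgame perfect NE from~\cite{AGH10};
see~\cite{BGY13} and~\cite[Propositions~3 and~7]{GN24} for its mixed versions.
\end{remark}

\section{Necessity of the conditions on the payoffs}
\label{s-exact}

Section~6.3 of~\cite{BGMOV} raises the question of describing all NE-free games on this digraph.
With the players and the initial position fixed as in Figure~\ref{f-game},
the answer for pure strategies is given by Theorem~\ref{t-main}(i) and its converse.

\begin{proposition}\label{p-pure}
If a game with the structure of Figure~\ref{f-game} has no NE in pure stationary strategies,
then its payoffs satisfy \eqref{e1}--\eqref{e3}.
\end{proposition}

The numerical condition in Theorem~\ref{t-main}(iii) is exact as well.

\begin{proposition}\label{p-apriori}
If the payoffs satisfy \eqref{e1}--\eqref{e3} but not \eqref{e4}, then the game of Figure~\ref{f-game}
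has an NE in independently mixed strategies for the a priori evaluation.
\end{proposition}

\section{Open ends}
\label{s-open}

Our argument concerns one game structure. It does not decide whether seven is the least number of positions
in a DGMP game without a pure stationary NE, a question asked in~\cite{BGMOV}.
Some player must control at least two positions in any such game,
by a theorem of Boros, Gurvich, and Makino~\cite[Theorem~2]{BGM25}.

Nor does it bear on games in which every player ranks $c$ below all terminals,
since by Proposition~\ref{p-pure} such games on our structure always have a pure stationary NE.
Existence in that class is proved in~\cite{BGM25} for at most three terminals and is conjectured there in general.

\appendix

\section*{Appendix: Proofs of Propositions~\ref{p-pure} and~\ref{p-apriori}}

\begin{proof}[Proof of Proposition~\ref{p-pure}]
For eight pure profiles, the table lists the outcome and all other outcomes that a single player can obtain by deviating.
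In every row some deviation must be profitable.
Reading from the top, the inequalities already found exclude all candidates but one, which gives the last column.
\begin{center}
\begin{tabular}{c|c|ccc|l}
$(\alpha,\beta,\gamma,\delta)$ & outcome & player $1$ & player $2$ & player $3$ & conclusion\\
\hline
$(0,1,1,0)$ & $a_3$ & -- & -- & $c$ & $u_3(c)>u_3(a_3)$\\
$(0,1,1,1)$ & $c$ & -- & $a_2$ & $a_3$ & $u_2(a_2)>u_2(c)$\\
$(0,1,0,1)$ & $a_2$ & -- & $c$ & $a_3$ & $u_3(a_3)>u_3(a_2)$\\
$(0,0,0,0)$ & $a_3$ & $a_1$ & -- & $a_2$ & $u_1(a_1)>u_1(a_3)$\\
$(1,1,0,1)$ & $a_2$ & -- & $a_1,c$ & -- & $u_2(a_1)>u_2(a_2)$\\
$(1,0,0,0)$ & $a_1$ & $a_3$ & $a_2,a_3$ & -- & $u_2(a_3)>u_2(a_1)$\\
$(1,0,0,1)$ & $a_1$ & $a_2$ & $a_2,c$ & -- & $u_1(a_2)>u_1(a_1)$\\
$(1,0,1,1)$ & $a_1$ & $c$ & $a_2,c$ & -- & $u_1(c)>u_1(a_1)$
\end{tabular}
\end{center}
The eight conclusions are exactly \eqref{e1}--\eqref{e3}.
\end{proof}

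\begin{proof}[Proof of Proposition~\ref{p-apriori}]
Take $\alpha=1$, $\beta=0$, and $\delta=u_1(a_1)/m\in(0,1)$. Let $\gamma=0$ if $m=u_1(a_2)$, and $\gamma=1$ otherwise.
The outcome is $a_1$. By the averaging described in Section~\ref{s-def}, it is enough to check pure deviations.
Player~$3$ cannot change the outcome. By moving to $z$, player~$1$ gets $\delta m=u_1(a_1)$.
A pure strategy of player~$2$ brings $u_2(a_1)$, $u_2(a_2)$, or $(1-\delta)u_2(a_3)$.
None of these exceeds $u_2(a_1)$, by~\eqref{e2} and the failure of~\eqref{e4}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH10}
D.~Andersson, V.~Gurvich, and T.~D.~Hansen,
On acyclicity of games with cycles,
Discrete Applied Math. 158 (2010) 1049--1063.

\bibitem{BG03}
E.~Boros and V.~Gurvich,
On Nash-solvability in pure stationary strategies of finite games with perfect information which may have cycles,
Math. Social Sciences 46 (2003) 207--241.

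\bibitem{BGM25}
E.~Boros, V.~Gurvich, and K.~Makino,
On Nash equilibria in play-once and terminal deterministic graphical games,
arXiv:2503.17387 (2025).

\bibitem{BGMOV}
E.~Boros, V.~Gurvich, M.~Milani\v{c}, V.~Oudalov, and J.~Vi\v{c}i\v{c},
A three-person deterministic graphical game without Nash equilibria,
Discrete Applied Math. 243 (2018) 21--38; arXiv:1610.07701.

\bibitem{BGY13}
E.~Boros, V.~Gurvich, and E.~Yamangil,
Chess-like games may have no uniform Nash equilibria even in mixed strategies,
Game Theory (2013), Article 534875.

\bibitem{BGLNP24}
B.~Butyrin, V.~Gurvich, A.~Lutsenko, M.~Naumova, and M.~Peskin,
A counterexample to conjecture ``Catch 22'',
arXiv:2406.14587 (2024).

\bibitem{Gal53}
D.~Gale,
A theory of $N$-person games with perfect information,
Proc. Natl. Acad. Sci. 39 (1953) 496--501.

\bibitem{GN24}
V.~Gurvich and M.~Naumova,
On Nash-solvability of $n$-person graphical games under Markov's and a priori realizations,
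Annals of Operations Research 336 (2024) 1905--1927; arXiv:2104.07542.

\bibitem{GO14}
V.~Gurvich and V.~Oudalov,
A four-person chess-like game without Nash equilibria in pure stationary strategies,
arXiv:1411.0349 (2014).

\bibitem{Kuh53}
H.~Kuhn,
Extensive games and the problem of information,
in Contributions to the Theory of Games, Vol.~2, Princeton (1953) 193--216.

\bibitem{Nas51}
J.~Nash,
Non-cooperative games,
Annals of Math. 54 (1951) 286--295.

\bibitem{Was90}
A.~R.~Washburn,
Deterministic graphical games,
J. Math. Analysis and Applications 153 (1990) 84--96.

\end{thebibliography}

\end{document}
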